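\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\ratio}{\operatorname{ratio}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\price}{\operatorname{price}}

\title{Optimal Local Rationality Criteria\\ for Scale-Invariant Social Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
When agents negotiate over indivisible resources, the acceptance of a deal should depend only on the agents involved in it. We ask which notions of social welfare can be optimised in this way, exactly or approximately, when deals are multilateral and utility functions are positive and monotonic but otherwise arbitrary. A criterion for accepting deals may use complete information about the participants, but none about the rest of society, not even its size. We show that, for every such criterion that ensures Pareto optimal outcomes, the criterion of raising one fixed power mean has a worst-case guarantee that is at least as good. This holds simultaneously for all symmetric, non-decreasing and homogeneous collective utility functions. The best approximation ratio for such a function therefore equals its multiplicative distance from the nearest power mean. For Gini welfare with $n$ agents the ratio is exactly $1+\frac13+\dots+\frac1{2n-1}$, and it is attained by accepting the deals that raise the sum of the square roots of the participants' utilities.
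\end{abstract}

\section{Introduction}

A society of autonomous agents can redistribute its resources without any central authority, by letting groups of agents agree on one deal after another. The designer of such a system chooses the rule by which a group accepts a deal, but is interested in the welfare of society as a whole. \citet{EMST}, building on work by \citet{Sandholm}, showed that a \emph{local} rule, which looks only at the agents involved, can be enough to secure a global optimum. They gave rules under which every sequence of deals leads to maximal utilitarian welfare, to a Pareto optimum, or to maximal egalitarian welfare. \citet{Ramezani} later treated the Nash product.

These results belong to a programme known as \emph{welfare engineering} \citep{EM,EMST}: first select the notion of social welfare that suits the application, and then design local behaviour to match it. Endriss et al.\ observe that the second step is easy for separable social welfare orderings. Their egalitarian theorem shows that separability is not necessary. They also expect many applications to need a blend of utilitarian and egalitarian principles, or a measure of welfare invented for the purpose. This leaves the scope of the programme undetermined. For which notions of welfare does a suitable local criterion exist? If there is none, how close to the optimum can negotiation get, and with which criterion?

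In this paper, we answer these questions for all collective utility functions that are symmetric, non-decreasing and homogeneous. We assume that deals are structurally unrestricted and that agents may have any positive monotonic utility functions. A criterion has to work in all societies and is not told which society it is being used in. We call it \emph{admissible} if it ensures Pareto optimal outcomes, in which case it may inspect the names, bundles and entire utility functions of the participants. We also admit every terminating criterion that inspects only names and utility levels, whether or not it ensures Pareto optimality.

Our main result (Theorem~\ref{thm:main}) is that a single parameter exhausts what can be achieved with these criteria. \emph{For every admissible criterion there is a $p\in[-\infty,\infty]$ such that raising the $p$th power mean of the participants' utilities gives a worst-case guarantee at least as good, for all such collective utility functions and all numbers of agents at once.} This yields an exact formula for the best approximation ratio. We evaluate it for Gini welfare, where it is logarithmic in the number of agents, and for the intermediate $k$-rank dictators, where it is infinite.

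Power means have a long axiomatic history. They represent the continuous, symmetric, strictly monotonic orderings that are separable and scale-invariant \citep{Debreu,Gorman,Roberts,Moulin}. \citet{Segal} weaken separability so as to accommodate the minimum and the maximum. \citet{Lensberg} shows that Pareto optimal, continuous and consistent solutions to convex bargaining problems maximise an additively separable function. These results concern orderings or solutions that satisfy certain axioms exactly. A local criterion need not be anonymous, continuous or scale-invariant, and it need not come from an ordering at all. Moreover, we only ask it to approximate a given function. For approximation, the nearest analogue we know is the characterisation of the bases of $\ell_p$ and $c_0$ up to equivalence by \citet{Zippin}. Sources of individual proof ideas are credited where we use them.

Section~\ref{sec:prelim} sets up the framework. Section~\ref{sec:goals} shows that the only obstacle to meeting a social goal by negotiation is a finite pattern that we call a \emph{paradox}. Section~\ref{sec:power} constructs a paradox for every scale-free goal that is compatible with no power mean, and derives the main theorem. Section~\ref{sec:apps} applies it to specific notions of welfare. Section~\ref{sec:further} considers criteria tailored to a fixed set of agents, as well as deals over single resources, and Section~\ref{sec:conclusion} concludes.

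\section{Preliminaries}\label{sec:prelim}

We use the framework of \citet{EMST}, adapted so that the same agents can be considered as members of different societies.

\subsection{Basic Definitions}

There is an infinite supply of agent names and of resources. A \emph{society} consists of a finite set $\Ag$ of at least two agents, a finite set of resources, and a utility function $u_i$ for each $i\in\Ag$. The function $u_i$ assigns a strictly positive number to every finite bundle of resources, including the empty one. It is \emph{monotonic}: $R\subseteq R'$ implies $u_i(R)\le u_i(R')$.

An \emph{allocation} $A$ partitions the resources of the society into bundles $A(i)$, $i\in\Ag$. We write $u_i(A)$ for $u_i(A(i))$ and $u(A)$ for the vector of these numbers. A \emph{deal} is a pair $\delta=(A,A')$ of distinct allocations, and its set of \emph{participants} is $\Ag^\delta=\{i\mid A(i)\ne A'(i)\}$. Vectors are compared coordinatewise, and $x_H$ is the restriction of $x$ to a set $H$ of agents. A vector $y$ \emph{Pareto dominates} $x$ iff $x\le y$ and $x\neq y$. An allocation is \emph{Pareto optimal} iff its utility vector is not Pareto dominated by that of another allocation.

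In our constructions, a utility function will be \emph{generated} by a default value $\eta>0$ and a finite list of bundles with values of at least $\eta$. It assigns to $R$ the largest value of a listed bundle contained in $R$, or $\eta$ if there is none. Such a function is monotonic.

\subsection{Rationality Criteria}

\begin{definition}[Local criteria]
A local criterion $\Phi$ accepts or rejects each deal $\delta=(A,A')$, in each society, on the basis of the set $\{(i,u_i,A(i),A'(i))\mid i\in\Ag^\delta\}$ alone. It is utility-based iff its decision depends only on $\{(i,u_i(A),u_i(A'))\mid i\in\Ag^\delta\}$.
\end{definition}

The utility-based criteria are the local rationality criteria of Endriss et al., except that their definition is stated for a fixed set of agents. None of their specific criteria makes use of that set. We return to the difference in Section~\ref{sec:fixed}.

An allocation is \emph{terminal} iff no accepted deal starts from it. A criterion \emph{terminates} iff no society has an infinite sequence of consecutive accepted deals.

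\begin{definition}[Admissible criteria]\label{def:adm}
A local criterion is admissible iff at least one of the following holds:
\begin{itemize}
\item[(a)] every society has a terminal allocation, and all terminal allocations are Pareto optimal;
\item[(b)] the criterion is utility-based and terminates.
\end{itemize}
\end{definition}

Condition~(a) tolerates cycles of accepted deals. Our lower bounds thus also apply when convergence is brought about by a random or carefully scheduled choice amongst the accepted deals.

\subsection{Social Welfare and Power Means}

\begin{definition}[Regular collective utility functions]
A function $W:(0,\infty)^n\to(0,\infty)$ with $n\ge2$ is regular iff it is symmetric, non-decreasing, and satisfies $W(\lambda x)=\lambda W(x)$ for all $\lambda>0$.
\end{definition}

For an admissible $\Phi$, let $\ratio(\Phi,W)\in[1,\infty]$ be the supremum of $W(u(A'))/W(u(A))$ over all societies with $n$ agents, all terminal allocations $A$ and all allocations $A'$. The \emph{price of locality} of $W$, written $\price(W)$, is the infimum of $\ratio(\Phi,W)$ over all admissible $\Phi$.

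The \emph{power means} $M_p(x)=(\frac1n\sum_i x_i^p)^{1/p}$ are regular. As usual, $M_0$ is the geometric mean, $M_{-\infty}$ the minimum and $M_\infty$ the maximum. For fixed $x$, the value $M_p(x)$ is continuous and non-decreasing in $p\in[-\infty,\infty]$, and it is strictly increasing unless $x$ is constant \citep{HLP}. The cases $p=-\infty,0,1,\infty$ correspond to egalitarian, Nash, utilitarian and elitist welfare.

\begin{definition}[Distance from a power mean]
For a regular function $W$, let
\[
\dist(W,p)\;=\;\frac{\sup_x W(x)/M_p(x)}{\inf_x W(x)/M_p(x)}
\;=\;\sup\Big\{\frac{W(y)}{W(x)}\;\Big|\;M_p(x)=M_p(y)\Big\}\;\in[1,\infty].
\]
\end{definition}

\begin{definition}[Power mean criteria]
For finite $p$, the criterion $\Phi_p$ accepts a deal iff it strictly raises the mean $M_p$ of the participants' utilities. The criteria $\Phi_{-\infty}$ and $\Phi_\infty$ accept a deal iff it lexicographically raises the vector of the participants' utilities, sorted in increasing and in decreasing order, respectively.
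\end{definition}

Each of these comparisons is unaffected by adding agents whose utilities stay the same. So $\Phi_p$ accepts exactly the deals that improve the utility vector of the whole society in an ordering that respects both Pareto domination and strict increases of $M_p$. Hence $\Phi_p$ terminates, and its terminal allocations are Pareto optimal and maximise $M_p$. In particular, it satisfies both~(a) and~(b). The criterion $\Phi_1$ accepts the deals that are individually rational with side payments \citep[Lemma~1]{EMST}.

\section{Negotiable Goals}\label{sec:goals}

In this section, we characterise the social requirements that an admissible criterion can enforce. Scale invariance plays no role yet.

\subsection{Goals and Paradoxes}

We write $x\ll y$ to express that negotiation must not end with the utility vector $x$ when $y$ is feasible. For example, a guarantee of ratio $c$ for $W$ is expressed by letting $x\ll y$ iff $W(y)>c\,W(x)$.

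\begin{definition}[Goals]
A goal is a relation $\ll$ between positive vectors of equal length, at least two, such that
\begin{itemize}
\item $x\ll y$ is preserved when the same permutation is applied to $x$ and $y$, and
\item $x'\le x\ll y\le y'$ implies $x'\ll y'$.
\end{itemize}
A criterion meets the goal iff no society has a terminal allocation $A$ and an allocation $A'$ with $u(A)\ll u(A')$.
\end{definition}

\begin{definition}[Paradoxes]
A paradox for $\ll$ is a non-empty finite list of pairs $x^1\ll y^1,\dots,x^J\ll y^J$ such that the concatenation of the $y^j$ is a rearrangement of the concatenation of the $x^j$. Its size is the length of either concatenation.
\end{definition}

In a paradox every group makes progress, and yet the distribution of utility stays as it was. The absence of paradoxes is a cancellation condition of the kind familiar from measurement theory \citep{Scott}. To obtain a paradox, it is enough to find a non-empty list of pairs $x^j\ll y^j$ such that
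\begin{equation}\label{eq:count}
\text{for every $\theta$, the $x^j$ together have at least as many entries above $\theta$ as the $y^j$.}
\end{equation}
Indeed, for every $k$ we can then raise the $k$th largest entry amongst the $y^j$ to the $k$th largest entry amongst the $x^j$.

A paradox can be repeated indefinitely. Let $x,y$ be the two concatenations, indexed by a set $I$ with blocks $I_1,\dots,I_J$. Let $\sigma$ be a permutation of $I$ with $y_i=x_{\sigma(i)}$. Regard $I$ as a set of agents and put $v^t_i=x_{\sigma^t(i)}$ for $t\in\mathbb Z$. The sets $\sigma^{-t}(I_j)$ partition $I$, and we call them the \emph{teams of round $t$}. Then
\begin{equation}\label{eq:schedule}
v^t_H\ll v^{t+1}_H\quad\text{for every team $H$ of round $t$.}
\end{equation}
We call this the \emph{schedule} of the paradox. Both the vectors and the teams repeat with period $d$, the order of $\sigma$.

\subsection{An Example}\label{sec:example}

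Suppose we want societies of three agents to come within a factor $c$ of the best median utility. For any $\kappa>c\ge1$, the following is a paradox of size six:
\begin{center}
\begin{tabular}{lccc}\hline
 & before & after & median\\ \hline
first group & $(1,1,\kappa^2)$ & $(1,\kappa,\kappa)$ & rises from $1$ to $\kappa$\\
second group & $(\kappa,\kappa,\kappa^2)$ & $(1,\kappa^2,\kappa^2)$ & rises from $\kappa$ to $\kappa^2$\\ \hline
\end{tabular}
\end{center}
This does not yet prove that the goal is out of reach. A criterion is not obliged to accept the two changes in the table. It could lead each group to some other acceptable outcome, or take a detour through poor allocations. The necessity results below have to rule out all such escapes.

\subsection{Convergence in the Absence of Paradoxes}

\begin{lemma}[Sufficient deals]\label{lem:suff}
A goal without a paradox is met by a terminating utility-based criterion whose terminal allocations are Pareto optimal.
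\end{lemma}

\begin{proof}
For a vector $x$, let $[x]:(0,\infty)\to\mathbb Z$ count how often each number occurs in $x$. Let $\mathcal C$ be the set of all non-empty finite sums of terms $[y]-[x]$ in which $x\ll y$ or $y$ Pareto dominates $x$. We claim that $0\notin\mathcal C$. A sum of Pareto terms alone is non-zero, because it raises total utility. Pareto terms never lower the number of entries above a threshold. So in any other vanishing sum the terms with $x\ll y$ would satisfy~\eqref{eq:count} and give a paradox.

Accept $\delta=(A,A')$ iff $[u(A')]-[u(A)]\in\mathcal C$. Non-participants cancel from this difference, so the criterion is utility-based. As $\mathcal C$ is closed under addition and omits $0$, no allocation can recur, and the criterion terminates. Finally, if $u(A)\ll u(A')$ or $u(A')$ Pareto dominates $u(A)$, then the difference lies in $\mathcal C$. In that case $A\ne A'$, and $A$ is not terminal.
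\end{proof}

\subsection{Necessity Results}

We first treat criteria with complete information about the participants. From a paradox we build a single society in which every Pareto optimal allocation is unacceptable for some group.

\begin{lemma}[Criteria with Pareto optimal outcomes]\label{lem:informed}
A goal with a paradox is not met by any criterion satisfying Definition~\ref{def:adm}(a).
\end{lemma}

\begin{proof}
Take the schedule of the paradox, and link two agents if they are teammates in some round. Let $\Ag$ be a connected component of this graph. It is a union of teams in every round, and we discard all other agents.

\emph{The society.} A \emph{route} is a map $\rho$ from an interval of integers to $\Ag$ such that $\rho(t)$ and $\rho(t+1)$ always belong to the same team of round $t$. They may be equal. Write $(i,s)\to(j,t)$ iff $s<t$ and some route has $\rho(s)=i$ and $\rho(t)=j$. This relation is transitive. If $i$ and $i'$ are teammates in round $s$, then $(i,s)$ and $(i',s)$ have the same successors. A route can cross any link within $d$ rounds, so with $D=d\,|\Ag|$ we have $(i,s)\to(j,t)$ whenever $t-s\ge D$.

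The resources are the finitely many routes $\rho:\mathbb Z\to\Ag$ that satisfy $\rho(t+3D)=\rho(t)$ for all $t$. Put $B_i^t=\{\rho\mid\rho(t)=i\}$. Let $u_i$ be generated by the bundles $B_i^t$ with values $v_i^t$ and by a default $\eta$ strictly below all entries of the paradox. We have
\begin{equation}\label{eq:meet}
B_i^s\cap B_j^t\ne\emptyset\quad\text{whenever $(i,s)\to(j,t)$ and $t-s\le2D$,}
\end{equation}
because then $(j,t)\to(i,s+3D)$, and the combined route can be repeated periodically.

\emph{Its Pareto optima.} Let $A$ be Pareto optimal and put $\Ag^+=\{i\mid u_i(A)>\eta\}$. This set is non-empty, since the allocation $(B_i^0)_{i\in\Ag}$ gives everyone more than $\eta$. For each $i\in\Ag^+$ choose $t_i$ with $B_i^{t_i}\subseteq A(i)$ and $u_i(A)=v_i^{t_i}$. These bundles are pairwise disjoint. Fix $i_0\in\Ag^+$. By periodicity we may assume $|t_i-t_{i_0}|\le3D/2$ for all $i\in\Ag^+$. Then~\eqref{eq:meet} forces $|t_i-t_{i_0}|<D$. Hence any two of the $t_i$ differ by less than $2D$, and by~\eqref{eq:meet} no two of the pairs $(i,t_i)$ are related by $\to$.

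Call $(j,t)$ \emph{early} iff $(j,t)\to(i,t_i)$ for some $i\in\Ag^+$. Along any route defined on $\mathbb Z$, the pairs $(\rho(t),t)$ are early up to some time and not early afterwards. This applies to constant routes, so there is a first time $\tau_j$ at which $(j,\tau_j)$ is not early. By the previous paragraph, $\tau_i=t_i$ for $i\in\Ag^+$.

Now let $\rho$ be a resource. The agents $\rho(t-1)$ and $\rho(t)$ are teammates in round $t-1$, so $(\rho(t-1),t-1)$ is early iff $(\rho(t),t-1)$ is. Therefore $t=\tau_{\rho(t)}$ holds iff $t$ is the first time at which $(\rho(t),t)$ is not early. There is exactly one such $t$, so $\rho$ lies in $B_j^{\tau_j}$ for exactly one $j$. In other words, the bundles $B_j^{\tau_j}$ form an allocation. It gives each $i\in\Ag^+$ at least $u_i(A)$, and it gives everybody more than $\eta$. Pareto optimality of $A$ implies $\Ag^+=\Ag$, and hence $A(i)=B_i^{\tau_i}$ and $u_i(A)=v_i^{\tau_i}$ for all $i$.

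\emph{A group that cannot stop.} Let $j$ minimise $\tau_j$, put $t=\tau_j$, and let $H$ be the team of $j$ in round $t$. As $(j,t)$ is not early, neither is $(i,t)$ for any $i\in H$. By minimality, $\tau_i=t$ for all $i\in H$, so $u(A)_H=v_H^t$. By the definition of a route, $\bigcup_{i\in H}B_i^t=\bigcup_{i\in H}B_i^{t+1}$. Thus $H$ can obtain at least $v_H^{t+1}$ by redistributing the resources it holds.

A criterion satisfying~(a) has a terminal allocation $A$ in our society, and $A$ is Pareto optimal. Consider the smaller society consisting of the corresponding team $H$ and its resources. By locality, any deal accepted there would also be accepted in the full society, so the restriction of $A$ is terminal. By~\eqref{eq:schedule}, the goal is violated in the smaller society.
\end{proof}

For utility-based criteria we can dispense with Pareto optimality. Given such a criterion, a \emph{move} on a set $\Ag$ of agents is a triple $(z,S,z')$. Here $S\subseteq\Ag$ has at least two members, the positive vectors $z$ and $z'$ agree outside $S$, and the criterion accepts $\{(i,z_i,z'_i)\mid i\in S\}$. The moves in a sequence may have been observed in quite different societies. The next lemma puts them into one.

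\begin{lemma}[Cycles of moves]\label{lem:cycle}
If $(z^{\ell-1},S_\ell,z^\ell)$, for $\ell=1,\dots,L$, are moves on $\Ag$ with $L\ge1$ and $z^L=z^0$, then some society with agent set $\Ag$ has an infinite sequence of accepted deals.
\end{lemma}

\begin{proof}
For each $\ell$, introduce $|S_\ell|$ new resources and two ways of giving one of them to each member of $S_\ell$, differing for every member. Start with the first way for every $\ell$. Switch to the second way for $\ell=1,\dots,L$ in turn, and then back to the first for $\ell=1,\dots,L$ in turn. This is a cycle of $2L$ deals with participant sets $S_1,\dots,S_L,S_1,\dots,S_L$.

An agent belonging to $m\ge1$ of the sets $S_\ell$ passes through $2m$ distinct bundles of size $m$, so none of them contains another. Any other agent always holds the empty bundle. We may therefore generate utility functions that give these bundles the values prescribed by two runs through $z^0,\dots,z^L$. All $2L$ deals are then accepted.
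\end{proof}

The test societies in the next proof adapt the idea behind the necessity theorems of \citet{Sandholm} and \citet{EMST}.

\begin{lemma}[Utility-based criteria]\label{lem:utility}
A goal with a paradox is not met by any criterion satisfying Definition~\ref{def:adm}(b).
\end{lemma}

\begin{proof}
Suppose it is. Let $V$ be the set of entries of the paradox. Given a set $H$ of agents and $a,b\in V^H$ with $a\ll b$, form a \emph{test society} with agents $H$ and resources $H\times H$. The function $u_i$ is generated by the row $\{i\}\times H$ with value $a_i$, the column $H\times\{i\}$ with value $b_i$, and the default $\min V$. Allocating the rows gives $a$, and allocating the columns gives $b$.

Every feasible utility vector is at most $a$ or at most $b$. This is clear if no agent holds its column, or if no agent holds its row. Otherwise, since every row meets every column, one agent holds both its row and its column and all others have the default utility. The claim holds in that case too.

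Start from the rows and negotiate until a terminal allocation is reached. Its utility vector $a'$ cannot satisfy $a'\le a$, as this would give $a'\ll b$. So a non-empty sequence of moves within $V^H$ leads from $a$ to some $a'\le b$.

Now follow the schedule, starting from $z=v^0$. If $z\in V^I$ satisfies $z\le v^t$, then $z_H\ll v_H^{t+1}$ for every team $H$ of round $t$. Treating the teams one after the other, we move to a vector in $V^I$ that is at most $v^{t+1}$. This produces an infinite sequence of moves in the finite set $V^I$. It contains a cycle, and Lemma~\ref{lem:cycle} contradicts termination.
\end{proof}

Lemmas~\ref{lem:suff}, \ref{lem:informed} and~\ref{lem:utility} together give the following characterisation.

\begin{theorem}[Negotiable goals]\label{thm:goals}
A goal is met by some admissible criterion iff it has no paradox. In that case it is met by a terminating utility-based criterion whose terminal allocations are Pareto optimal.
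\end{theorem}

This explains why egalitarian welfare can be negotiated although it is not separable. If the minimum rises in every group, then it rises overall, so there is no paradox.

\section{Negotiating with Power Means}\label{sec:power}

Theorem~\ref{thm:goals} asks us to check infinitely many lists of pairs. For goals that do not depend on the unit of utility, we now reduce this to the choice of one parameter.

\subsection{Linking Paradoxes and Power Means}

\begin{definition}[Scale-free goals]
A goal is scale-free iff $x\ll y$ implies both that $\lambda x\ll\lambda y$ for all $\lambda>0$ and that $(1+\epsilon)x\ll y$ for some $\epsilon>0$.
\end{definition}

We need the following case of P\'olya's theorem \citep[Theorem~56]{HLP}: \emph{if a real polynomial $f$ is positive on $[0,\infty)$, then $(1+t)^Kf(t)$ has no negative coefficient for all sufficiently large integers $K$.} After factoring out a power of $t$, the same holds for a Laurent polynomial that is positive on $(0,\infty)$.

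Passing from inequalities between all power means to a domination between enlarged vectors is the idea of \emph{catalysis} \citep{Aubrun}; see also the related work of \citet{Mu}. In catalysis, a single pair satisfies the inequalities for all $p$. Here each $p$ may need a pair of its own, and the pairs have to be combined.

\begin{theorem}[Scale-free goals]\label{thm:scalefree}
A scale-free goal has no paradox iff there is a $p\in[-\infty,\infty]$ such that $x\ll y$ always implies $M_p(x)<M_p(y)$.
\end{theorem}

\begin{proof}
`$\Leftarrow$': If $M_p$ strictly rises in every block, then it strictly rises for the concatenation, also when $p=\pm\infty$. A rearrangement leaves it unchanged.

`$\Rightarrow$': Suppose that for every $p$ there is a pair $x\ll y$ with $M_p(x)\ge M_p(y)$. We construct a paradox. Replacing $x$ by $(1+\epsilon)x$ makes the inequality strict, and it then holds in a neighbourhood of $p$. By compactness of $[-\infty,\infty]$, there are finitely many pairs $x^j\ll y^j$, $1\le j\le J$, and a number $q>1$ such that $\max_jM_p(x^j)/M_p(y^j)>q^2$ for all $p$. Round the entries of each $x^j$ down, and those of each $y^j$ up, to integer powers of $q$. The pairs are still related by $\ll$, and
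\begin{equation}\label{eq:cover}
\text{for every $p\in[-\infty,\infty]$ there is a $j$ with $M_p(x^j)>M_p(y^j)$.}
\end{equation}
Write $x^j_i=q^{a_{ji}}$ and $y^j_i=q^{b_{ji}}$, and define the Laurent polynomials
\begin{equation}\label{eq:P}
P_j(t)\;=\;\sum_i\frac{t^{a_{ji}}-t^{b_{ji}}}{t-1}
\;=\;\sum_{m\in\mathbb Z}\Big(\#\{i\mid a_{ji}>m\}-\#\{i\mid b_{ji}>m\}\Big)\,t^m .
\end{equation}
Pairs with $P_j=0$ play no part in~\eqref{eq:cover}, and we discard them. The inequality $M_p(x^j)>M_p(y^j)$ has the following consequences.
\begin{itemize}
\item If $p$ is finite and non-zero, then $P_j(q^p)>0$, because $\sum_i (x_i^j)^p-\sum_i(y_i^j)^p$ and $q^p-1$ both have the sign of $p$.
\item If $p=0$, then $P_j(1)=\sum_i(a_{ji}-b_{ji})>0$.
\item If $p=\infty$, the highest term of $P_j$ has exponent $\max_ia_{ji}-1$ and a positive coefficient.
\item If $p=-\infty$, the lowest term of $P_j$ has exponent $\min_ib_{ji}$ and a positive coefficient.
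\end{itemize}
Let $\ell_j$ and $m_j$ be the lowest and highest exponents in $P_j$, and put
\[
g_j(t)=t^{-\ell_j}(1+t)^{\ell_j-m_j},\qquad f_j=g_jP_j .
\]
Then $f_j$ extends continuously to $[0,\infty]$, and its values at the endpoints are the lowest and highest coefficients of $P_j$. By~\eqref{eq:cover} and compactness, $\max_jf_j\ge\gamma$ on $[0,\infty]$ for some $\gamma>0$. Choose an integer $C$ with $|f_j|<C$ for all $j$. For a sufficiently large integer $k$ we have, everywhere on $(0,\infty)$,
\[
\sum_j(C+f_j)^kg_jP_j\;=\;\sum_j(C+f_j)^kf_j\;\ge\;\gamma(C+\gamma)^k-JC^{k+1}\;>\;0 .
\]
Put $Q_j=(1+t)^K(C+f_j)^kg_j$. For large $K$, each $Q_j$ is a Laurent polynomial with integer coefficients. The $Q_j$ and $\sum_jQ_jP_j$ are positive on $(0,\infty)$. By P\'olya's theorem, we can increase $K$ until none of them has a negative coefficient.

Finally, list the pair $q^mx^j\ll q^my^j$ as many times as the coefficient of $t^m$ in $Q_j$ indicates, for all $j$ and $m$. The list is non-empty. By~\eqref{eq:P}, the coefficient of $t^m$ in $\sum_jQ_jP_j$ is the number of entries above $q^m$ on the left-hand sides of the list minus the corresponding number on the right-hand sides. These coefficients are non-negative and all entries are powers of $q$. So~\eqref{eq:count} holds, and there is a paradox.
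\end{proof}

\subsection{Optimal Criteria}

We can now prove the main result. Note that $p$ depends only on the criterion, and neither on the collective utility function nor on the number of agents.

\begin{theorem}[Optimality of power means]\label{thm:main}
For every admissible criterion $\Phi$ there is a $p\in[-\infty,\infty]$ such that, for all $n\ge2$ and all regular functions $W$ of $n$ utilities,
\[
\ratio(\Phi,W)\;\ge\;\ratio(\Phi_p,W).
\]
Moreover, $\ratio(\Phi_p,W)=\dist(W,p)$ for all $p$ and all regular $W$. Consequently,
\[
\price(W)\;=\;\min_{p\in[-\infty,\infty]}\dist(W,p).
\]
\end{theorem}

\begin{proof}
Let $x\ll y$ iff some regular $W$ satisfies $W(y)>\ratio(\Phi,W)\cdot W(x)$. This is a scale-free goal, and $\Phi$ meets it by the definition of the ratio. By Theorems~\ref{thm:goals} and~\ref{thm:scalefree}, there is a $p$ such that $x\ll y$ implies $M_p(x)<M_p(y)$. Thus $M_p(x)=M_p(y)$ implies $W(y)/W(x)\le\ratio(\Phi,W)$ for every regular $W$. That is,
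\begin{equation}\label{eq:lower}
\ratio(\Phi,W)\ge\dist(W,p)\quad\text{for every regular $W$.}
\end{equation}

Now let $p$ be arbitrary. The terminal allocations of $\Phi_p$ maximise $M_p$, so $\ratio(\Phi_p,W)\le\dist(W,p)$. Applied to $\Phi_p$, the first paragraph gives a $p'$ with $\ratio(\Phi_p,W)\ge\dist(W,p')$ for all regular $W$. Taking $W=M_p$ yields $\dist(M_p,p')=1$, which forces $p'=p$. Hence $\ratio(\Phi_p,W)=\dist(W,p)$, and~\eqref{eq:lower} gives the first claim.

The formula for the price follows. The minimum is attained because $\dist(W,p)$ is a supremum of continuous functions of $p$, and therefore lower semicontinuous.
\end{proof}

In particular, an admissible criterion can guarantee the exact optimum of a regular function iff that function is a multiple of a power mean. The theorem also shows that the worst-case guarantee cannot be improved by giving priority to particular agents, by treating different ranges of utility differently, or by having the participants disclose their full preferences.

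\section{Specific Notions of Social Welfare}\label{sec:apps}

By Theorem~\ref{thm:main}, the design of an optimal criterion comes down to an inequality between means. We work this out in three cases.

\subsection{Gini Welfare}

A standard compromise between efficiency and equality is to multiply average utility by one minus the Gini index \citep[see][]{Weymark}. The resulting regular function is
\[
G_n(x)\;=\;\frac1{n^2}\sum_{i,j}\min\{x_i,x_j\}\;=\;\frac1{n^2}\sum_{k=1}^n(2k-1)\,x_{[k]},
\]
where $x_{[k]}$ is the $k$th largest entry of $x$. Put $h_n=\sum_{k=1}^n\frac1{2k-1}=\frac12\ln n+O(1)$.

\begin{theorem}[Gini welfare]\label{thm:gini}
For every $n\ge2$ we have $\price(G_n)=h_n$, and the criterion $\Phi_{1/2}$ attains this ratio.
\end{theorem}

\begin{proof}
Since $\min\{x_i,x_j\}\le\sqrt{x_ix_j}$, we have $G_n\le M_{1/2}$, with equality at constant vectors. By the Cauchy--Schwarz inequality,
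\[
\Big(\sum_k\sqrt{x_{[k]}}\Big)^2\;\le\;h_n\sum_k(2k-1)\,x_{[k]} .
\]
So $M_{1/2}\le h_nG_n$, with equality at the vector $x^*$ given by $x^*_k=(2k-1)^{-2}$. Hence $\dist(G_n,\frac12)=h_n$. It remains to show that no other $p$ does better.

If $p>\frac12$, then $G_n/M_p$ equals $1$ at constant vectors and is at most $1/h_n$ at $x^*$. If $0<p<\frac12$, then $(\sum_i\sqrt{x_i})^2\le(\sum_ix_i^p)^{1/p}$, that is, $M_{1/2}\le n^{1/p-2}M_p$. So $G_n/M_p$ is at most $n^{1/p-2}/h_n$ at $x^*$, whereas it tends to $n^{1/p-2}$ at $(1,\epsilon,\dots,\epsilon)$ as $\epsilon\to0$. If $p\le0$, it tends to infinity along the same vectors.
\end{proof}

Thus a society interested in Gini welfare has an optimal rule that mentions neither ranks nor differences in utility: accept a deal iff it raises $\sum_{i\in\Ag^\delta}\sqrt{u_i}$.

\subsection{Rank Dictators}

The \emph{$k$-rank dictator} is the function that returns the $k$th smallest utility. \citet{EMST} discuss its two extreme cases, egalitarian and elitist welfare. No case in between can be negotiated, even approximately.

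\begin{theorem}[Intermediate ranks]\label{thm:rank}
For $1<k<n$, both the $k$-rank dictator and the sum of the $k$ smallest utilities have infinite price of locality.
\end{theorem}

\begin{proof}
Let $W$ be either function, and let $\kappa\to\infty$. If $p\ge0$, then at $(1,\dots,1,\kappa)$ the value of $W$ is constant and $M_p$ is unbounded. If $p<0$, then at $(1,\kappa,\dots,\kappa)$ the value of $W$ is unbounded and $M_p$ is bounded. So $\dist(W,p)=\infty$ for all $p$.
\end{proof}

\subsection{Mixing Utilitarian and Egalitarian Welfare}

The most direct blend of the two classical principles is $W_n=\lambda M_{-\infty}+(1-\lambda)M_1$, for a fixed $0<\lambda<1$. If the guarantee is to be independent of $n$, it turns out to be optimal to ignore the egalitarian part altogether.

\begin{theorem}[Mixtures]\label{thm:mix}
If $\Phi$ is admissible and $\ratio(\Phi,W_n)$ is bounded in $n$, then $\ratio(\Phi,W_n)\ge1/(1-\lambda)$ for every $n\ge2$. The utilitarian criterion $\Phi_1$ attains this bound.
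\end{theorem}

\begin{proof}
The quotient $W_n/M_p$ equals $1$ at constant vectors. At $(1,\epsilon,\dots,\epsilon)$, as $\epsilon\to0$, it tends to $(1-\lambda)n^{1/p-1}$ if $0<p\le\infty$, and to infinity if $p\le0$. So $\dist(W_n,p)$ can be bounded in $n$ only for $p=1$, and this must be the parameter that Theorem~\ref{thm:main} assigns to $\Phi$. As $(1-\lambda)M_1\le W_n\le M_1$, the same vectors show that $\dist(W_n,1)=1/(1-\lambda)$.
\end{proof}

\section{Further Variations}\label{sec:further}

We now revisit two of our assumptions: that one criterion serves all societies, and that deals are structurally unrestricted.

\subsection{Criteria for a Fixed Set of Agents}\label{sec:fixed}

Fix a set $\Ag$ of $N$ agents. A \emph{tailored} criterion is a utility-based criterion that is only required to terminate in societies with agent set $\Ag$. This matches the literal definition of locality given by \citet{EMST}. For a regular function $W$ of $N$ utilities, let $\price^*(W)$ be the infimum of the ratios that tailored criteria achieve in these societies.

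Theorem~\ref{thm:main} does not carry over verbatim. For $N=2$, every deal involves everybody, so every $W$ can be maximised. In larger societies, a criterion can insist on drawing bystanders into a deal in order to see their utilities. The next lemma limits what this can achieve.

\begin{lemma}[Paradoxes amongst bystanders]\label{lem:fixed}
For every $s$ there is a number $N_s$ with the following property. Let $W$ be a regular function of the utilities of $\Ag$, let $c\ge1$, let $\bar z\in(0,\infty)^\Ag$, and let $Z\subseteq\Ag$ have at least $N_s$ members. Suppose that the pairs $(x^j,y^j)$ of some paradox of size $s$ satisfy
\[
W(y^j,\bar z_{\Ag\setminus H})\;>\;c\,W(x^j,\bar z_{\Ag\setminus H})
\]
whenever the coordinates of the pair are identified with a set $H\subseteq Z$. Then $\price^*(W)\ge c$.
\end{lemma}

\begin{proof}
Suppose a tailored criterion has ratio at most $c$. We follow the proof of Lemma~\ref{lem:utility}. Consider $H\subseteq Z$ and $a,b\in V^H$ such that $a\le x^j$ and $b=y^j$ for some $j$ and some identification of coordinates. Add the agents outside $H$ to the test society, each with the constant utility function $\bar z_i$. On $H$, every feasible vector is still at most $a$ or at most $b$, and by hypothesis a terminal one is not at most $a$. So a sequence of moves leads from $(a,\bar z_{\Ag\setminus H})$ to some $(a',\bar z_{\Ag\setminus H})$ with $a'\ne a$ and $a'\le b$.

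After deleting loops, this sequence has at most $s^s$ moves. Each has at most $2s^2$ participants, as there are at most $s^2$ resources. Fix one such sequence for each choice of $H$, $a$ and $b$. Let $\beta(H)$ be the set of agents outside $H$ that participate in a sequence fixed for $H$. Then $|\beta(H)|\le B$, where $B=2s^{3s+2}$.

Embed the index set $I$ of the paradox into $Z$ by a uniformly random injection. The probability that $\beta(H)$ meets $I\setminus H$ for some $H\subseteq I$ is at most $s2^sB/(|Z|-s)$. For a suitable $N_s$ this is less than one, and we fix an embedding for which it does not happen. The sequences fixed for $H$ then remain sequences of moves whatever the utilities of the agents in $I\setminus H$. We can therefore follow the schedule as before, keeping the utilities outside $I$ at $\bar z$. This gives a cycle of moves on $\Ag$, and Lemma~\ref{lem:cycle} contradicts termination.
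\end{proof}

Say that a family $(W_n)_{n\ge2}$ of regular functions \emph{ignores zeros} iff each $W_n$ extends continuously to $[0,\infty)^n$ and, for all $N>n$, the function $x\mapsto W_N(x,0,\dots,0)$ is a positive multiple of $W_n$. Gini welfare is an example. For such families, tailoring brings no advantage in the limit.

\begin{theorem}[Tailored criteria]\label{thm:fixed}
\mbox{}
\begin{itemize}
\item[(i)] If $(W_n)$ ignores zeros, then $\lim_{N\to\infty}\price^*(W_N)=\inf_p\sup_n\dist(W_n,p)$. In particular, $\price^*(G_N)$ tends to infinity.
\item[(ii)] For all sufficiently large $N$ and all $1<k<N$, no tailored criterion has a finite ratio for the $k$-rank dictator.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The criteria $\Phi_p$ show that $\price^*(W_N)$ never exceeds the right-hand side. Let $c\ge1$ be smaller than the right-hand side, and let $x\ll y$ iff $W_n(y)>c\,W_n(x)$, where $n$ is the length of the vectors. This goal is scale-free, and for every $p$ it relates two vectors with the same mean $M_p$. By Theorem~\ref{thm:scalefree} it has a paradox, of size $s$ say. For $N\ge N_s$, the hypothesis of Lemma~\ref{lem:fixed} holds with $Z=\Ag$ and a sufficiently small constant vector $\bar z$. So $\price^*(W_N)\ge c$. The claim about $G_N$ follows from Theorem~\ref{thm:gini}.

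(ii) Use the paradox of Section~\ref{sec:example}. If, outside a set $H$ of three agents, $k-2$ agents have utility $1$ and $N-k-1$ have utility $\kappa^2$, then for utilities in $[1,\kappa^2]$ the $k$-rank dictator returns the median on $H$. Form $\bar z$ by adding three agents to a largest one of these two classes, and let $Z$ be the enlarged class. Then $|Z|\ge N/2$. For $N\ge2N_6$, Lemma~\ref{lem:fixed} applies to every $c$ with $1\le c<\kappa$, and $\kappa$ is arbitrary.
\end{proof}

\subsection{Deals over Single Resources}

Our upper bounds rely on multilateral deals, as is to be expected from the necessity theorems of \citet{EMST}. If utilities are also submodular and $0<p\le1$, a standard local search argument \citep[cf.][]{Fisher} shows that moving one resource at a time costs at most a further factor of $2^{1/p}$.

Indeed, the functions $w_i=u_i^p$ are then monotonic and submodular. Suppose $\Phi_p$ accepts no deal that starts from $A$ and moves a single resource. For $r\in A(j)$ put $\pi_r=w_j(A(j))-w_j(A(j)\setminus\{r\})$. Giving $r$ to any other agent $i$ raises $w_i$ by at most $\pi_r$. Using submodularity for each inequality, every allocation $A'$ satisfies
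\[
\sum_iw_i(A')\;\le\;\sum_iw_i(A)+\sum_r\pi_r\;\le\;2\sum_iw_i(A).
\]
Hence $A$ is within a factor $2^{1/p}\dist(W,p)$ of the optimum of every regular $W$. For Gini welfare this gives $4h_n$. We do not claim that this is best possible for submodular utilities.

\section{Conclusion}\label{sec:conclusion}

We have determined how far local criteria can take a society towards maximising a symmetric, non-decreasing and homogeneous collective utility function. For positive monotonic utilities and unrestricted deals, the main results are these:
\begin{itemize}
\item A goal can be met by an admissible criterion iff it has no paradox (Theorem~\ref{thm:goals}). For a scale-free goal, this holds iff the goal is compatible with some power mean (Theorem~\ref{thm:scalefree}).
\item Every admissible criterion is matched or outperformed, in the worst case and on all regular functions at once, by a single power mean criterion. The price of locality is the distance from the nearest power mean (Theorem~\ref{thm:main}).
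\item This price is $1+\frac13+\dots+\frac1{2n-1}$ for Gini welfare and infinite for intermediate rank dictators (Theorems~\ref{thm:gini} and~\ref{thm:rank}). For mixtures of minimum and average utility, the utilitarian criterion gives the best guarantee independent of $n$ (Theorem~\ref{thm:mix}).
\item Even utility-based criteria tailored to a fixed set of agents cannot keep the ratio for Gini welfare bounded as that set grows. For large sets they give no finite ratio for intermediate rank dictators (Theorem~\ref{thm:fixed}).
\end{itemize}

Several questions remain. Our lower bounds use strong complementarities between resources, and the price of locality may be lower for additive or submodular utilities. We have not determined the price for tailored criteria at a given number of agents. Finally, measures of envy are not functions of the utility vector, so they fall outside our notion of a goal. It would be of interest to find the analogue of a paradox for them.

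\end{document}
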